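# Tight Sample Lower Bounds for Smooth Non-Convex Optimization under Strong Growth with Unlimited Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition with constant $\rho$, one pass of normalized SGD finds an $\varepsilon$-stationary point of an $L$-smooth objective with initial gap $F_0$ from $O(\rho LF_0/\varepsilon^2)$ samples. The standard non-convex lower bounds count local gradient queries, so they leave open whether revisiting samples can save data. We show that, in the worst case over the dimension, it saves at most a constant factor. For $\rho\ge2$ and $LF_0/\varepsilon^2$ above an absolute constant, every estimator needs $\Omega(\rho LF_0/\varepsilon^2)$ samples, even if it receives each sampled loss function in full and has unlimited computation. When the noise has only a $p$-th moment, the tight bound has $\rho^{1/(p-1)}$ in place of $\rho$, with constants depending on $p$. For bounded variance and small $\varepsilon$, we show that the $\varepsilon^{-4}$ rate of SGD, and the $\varepsilon^{-3}$ rate of variance reduction under mean-squared smoothness, are optimal among all estimators up to logarithmic factors. The hard instances have dimension up to doubly exponential in $LF_0/\varepsilon^2$.

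## 1 Introduction

An overparameterized model can fit all of its data, so its gradient noise fades as training succeeds. The strong growth condition (SGC) captures this by bounding the second moment of the stochastic gradient by $\rho\|\nabla f(x)\|^2$ [17]. Lobanov and Koloskova [13] showed that SGC removes the error floor of gradient clipping [11]. With a fresh batch of $O(\rho)$ samples at every step, clipped and normalized SGD (NSGD) converge at the deterministic rate. On a smooth non-convex problem this consumes $O(\rho LF_0/\varepsilon^2)$ samples in total.

These methods evaluate one gradient per sample and then discard the sample. In practice, models are trained for many epochs, and a sample is a whole loss function that can be examined anywhere. Since $O(\rho)$ samples already give a good gradient at any fixed point, one might hope to reuse a few such batches for the entire run. For convex losses, such a gap between queries and samples is real: Foster et al. [9] showed that the sample complexity of making the gradient small depends at most logarithmically on the smoothness and the initial gap.

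We prove that smooth non-convex optimization has no such gap, in the regimes below. The bounds apply to multi-epoch training, proximal and higher-order methods, exact empirical risk minimization, and any other procedure.

Our contributions are the following.

- **(Section 4.1).** Under SGC with $\rho\ge2$, and for small $\varepsilon$, the dimension-free sample complexity is $\Theta(\rho LF_0/\varepsilon^2)$. One-pass NSGD attains it. In the hard instances, all losses are nonnegative and have a common zero.
- **(Section 4.1).** Under the heavy-tailed SGC of [13], in the same regime, the sample complexity is $\Theta_p(\rho^{1/(p-1)}LF_0/\varepsilon^2)$. Both results extend to $(L_0,L_1)$-smooth objectives when $L_1\varepsilon\le L_0$.
- **(Section 4.2).** With variance at most $\sigma^2$ and small $\varepsilon$, every estimator needs $\tilde\Omega(LF_0\sigma^2/\varepsilon^4)$ samples. Under $\bar L$-mean-squared smoothness it needs $\tilde\Omega(\bar LF_0\sigma/\varepsilon^3)$. Thus the query lower bounds of Arjevani et al. [2] are also statistical limits, up to logarithms.

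## 2 Problem Setup

We study

$$f^*:=\min_{x\in\mathbb R^D}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}\,f(x,\xi)\big\}.$$

An *instance* is a distribution of differentiable losses with $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $f(0)-f^*\le F_0$. It is *interpolating* if all losses are nonnegative and vanish at a common point. The goal is to find $x$ with $\|\nabla f(x)\|\le\varepsilon$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Assumptions on the objective function

**Assumption 2.1.** The objective is $(L_0,L_1)$-smooth [18, 13]: whenever $L_1\|y-x\|\le1$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|.$$

The case $(L_0,L_1)=(L,0)$ is $L$-smoothness. Our hard instances are $L$-smooth, so they satisfy the assumption with $L_0=L$ and any $L_1$.

### 2.2 Assumptions on the samples

**Assumption 2.2.** For some $p\in(1,2]$, $\rho\ge1$, $\sigma\ge0$ and all $x$,
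$$\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^p\le(\rho-1)\|\nabla f(x)\|^p+\sigma^p .$$

With $\sigma=0$, this is *SGC* for $p=2$ and *heavy-tailed SGC* for $p<2$. With $p=2$ and $\rho=1$, it is *bounded variance*.

**Assumption 2.3 (Optional).** The losses are mean-squared smooth: for all $x,y$,
$$\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le\bar L^2\|x-y\|^2 .$$

We use the global access model of [9].

**Definition 2.4.** An *$n$-sample estimator* is any measurable, possibly randomized, map from $n$ i.i.d. functions $f(\cdot,\xi_1),\dots,f(\cdot,\xi_n)$ to a point $\hat x$.

A family of instances in a common dimension *defeats $n$ samples* if, for every $n$-sample estimator, some member of the family has
$$\mathbb P\big(\|\nabla f(\hat x)\|>\varepsilon\big)\ge3/4 .$$

The *dimension-free sample complexity* of a class is the least $n$ such that, in every dimension, some estimator achieves $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1/2$ on every instance of the class.

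The estimator may know the family and all parameters.

## 3 Related works

**Strong growth.** Vaswani et al. [17] proved the $O(\rho LF_0/\varepsilon^2)$ bound for SGD. Lobanov and Koloskova [13] obtained it for clipped and normalized SGD under generalized smoothness, and treated heavy tails for NSGD. Later work on convex objectives studies acceleration with gradient-dependent heavy-tailed noise [12] and federated minimax rates under interpolation [15]. *We show that the leading terms of the non-convex NSGD bounds in [13] cannot be improved by any use of the samples.*

**Query lower bounds.** Carmon et al. [4] proved the deterministic $\Omega(LF_0/\varepsilon^2)$ bound with a chain function whose coordinates must be discovered in order. Drori and Shamir [6] proved $\varepsilon^{-4}$ lower bounds for SGD. Arjevani et al. [2] proved $\varepsilon^{-4}$ and $\varepsilon^{-3}$ bounds for all stochastic first-order methods, matching [10] and [7]. These arguments depend on the locality of queries. In the basic construction of [2], one informative sample, reused freely, exposes the entire chain. We borrow the chain principle from [4] and Bernoulli thinning from [2]. *Our chain is public, and the solution stays hidden even when the sampled functions are fully known.*

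**Sample complexity and reuse.** Data echoing [1] and stochastic proximal methods [5] extract more than one gradient from a sample. For convex losses, $\tilde\Theta(\sigma^2/\varepsilon^2)$ samples are necessary and sufficient for stationarity [9]. For non-convex losses, uniform convergence gives dimension-dependent bounds [14]. Shalev-Shwartz et al. [16] used randomly hidden coordinates in exponential dimension to show that empirical risk minimization can fail; see also [8]. We reuse that device. *In those examples a different learner succeeds, whereas ours defeat every learner.*

## 4 Lower Bounds with Unlimited Sample Reuse

All results come from one construction. Under SGC we take $K\asymp LF_0/\varepsilon^2$ and hide a vector $v$ of $d=2^K$ signs. An informative sample reveals each sign with probability $7/8$, so seeing all of them takes about $\log d\asymp K$ informative samples. The task is to build a smooth objective with initial gap $O(K)$ whose stationary points identify *every* sign, up to a global flip.

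Repeated tensor squaring does this. Normalize $v$ to unit length and put
$$u_0=v,\qquad u_{k+1}=u_k\otimes u_k .$$
Each squaring has bounded derivatives on the unit ball. Yet $K$ squarings turn one flipped sign into a change of constant size in $u_K$. Our losses have the form
$$f(x,\xi)=U(x_0,\dots,x_K)+\text{a convex penalty computed from the revealed signs}.$$
On average, the penalty pulls $x_0$ to $v$ and each later block $x_k$ to the line through $u_k$. The public function $U$ pushes $x_{k+1}$ away from zero once $x_k$ is away from zero. At any approximately stationary point, $x_K$ is therefore aligned with $u_K$.

### 4.1 Strong growth

**Theorem 4.1 (SGC).** *Let $\rho\ge2$ and $LF_0\ge C\varepsilon^2$. There is a finite family of interpolating, $L$-smooth instances satisfying SGC with constant $\rho$ that defeats every*
$$n\le c\,\frac{\rho LF_0}{\varepsilon^2}.$$
*Each loss is the sum of one fixed $C^\infty$ function and a convex quadratic. For $\rho=2$, each individual loss is also $L$-smooth.*

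**Proposition 4.2 (Heavy-tailed).** *Let $p\in(1,2]$, $\rho\ge2$ and $LF_0\ge C\varepsilon^2$. There is a finite family of interpolating, $L$-smooth instances satisfying Assumption 2.2 with $\sigma=0$ that defeats every*
$$n\le c\,\max\Big\{1,\Big(\frac{\rho-1}{16}\Big)^{1/(p-1)}\Big\}\frac{LF_0}{\varepsilon^2}.$$

**Corollary 4.3 (Optimality of NSGD).** *Under Assumptions 2.1 and 2.2 with $\sigma=0$, $\rho\ge2$, $L_0F_0\ge C\varepsilon^2$ and $L_1\varepsilon\le L_0$, the dimension-free sample complexity is*
$$\Theta_p\Big(\rho^{1/(p-1)}\,\frac{L_0F_0}{\varepsilon^2}\Big),$$
*and one-pass mini-batch NSGD attains it.*

The proofs are in Appendix B.

**Comparison to the prior works.** The bound in [13] is a batch size multiplied by an iteration count. The first factor is a cost of estimation, while the second appears to be only a cost of computation. Theorem 4.1 shows that both are statistical. Fitting the data is easy in our instances: any completion of the unseen signs gives a point where all observed losses are zero. The obstacle is that the data do not identify a stationary point of the population objective.

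### 4.2 Bounded variance

The noise in Theorem 4.1 is unbounded far from the solution. Clipping the gradient of the penalty bounds the noise, but then $U$ must be Lipschitz for the penalty to dominate it. We construct such a $U$ at a logarithmic cost.

**Theorem 4.4 (Bounded variance).** *Let $LF_0\ge C\varepsilon^2$, put $\Lambda=\log(LF_0/\varepsilon^2)$, and let $\sigma^2\ge C\varepsilon^2\Lambda$. There is a finite family of interpolating, $L$-smooth instances with variance at most $\sigma^2$ that defeats every*
$$n\le c\,\frac{LF_0\sigma^2}{\varepsilon^4\Lambda^2}.$$

**Proposition 4.5 (Mean-squared smoothness).** *Let $\bar LF_0\ge C\varepsilon^2$ and put $\Lambda=\log(\bar LF_0/\varepsilon^2)$. Suppose that $\sigma^2\ge C\varepsilon^2\Lambda$ and $\bar LF_0\ge C\sigma\varepsilon\sqrt\Lambda$. There is a finite family of interpolating instances satisfying Assumption 2.3, with variance at most $\sigma^2$, that defeats every*
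$$n\le c\,\frac{\bar LF_0\sigma}{\varepsilon^3\Lambda^{3/2}}.$$

The proofs are in Appendix C. For fixed positive problem parameters, the conditions hold for all sufficiently small $\varepsilon$.

**Comparison to the prior works.** In these regimes, SGD uses $O(LF_0\sigma^2/\varepsilon^4)$ samples [10] and SPIDER uses $O(\bar LF_0\sigma/\varepsilon^3)$ [7]. Both lower bounds are therefore tight up to the displayed logarithms. To our knowledge, the best earlier lower bound valid for arbitrary estimators was of order $\sigma^2/\varepsilon^2$, inherited from the convex case [9].

## 5 Discussion and Limitation

First, the dimension of our instances is about $2^{K2^K}$. This suffices to match the upper bounds above, which do not depend on the dimension. A standard covering argument shows that some growth of the dimension is necessary.

**Proposition 5.1.** *In dimension $D$, under $L$-smoothness and SGC, some estimator succeeds with probability at least $3/4$ from $O(\rho D\log(2+LF_0/\varepsilon^2))$ samples.*

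Thus Theorem 4.1 requires $D$ of order at least $LF_0/\varepsilon^2$, up to a logarithm. We do not know whether polynomial dimension suffices.

Second, the results concern the population gradient on worst-case instances. They do not rule out gains from reuse for particular architectures. Some restriction on $\rho$ is also needed, since at $\rho=1$ and $\sigma=0$ one sample determines $\nabla f$.

Finally, we leave three questions open:

- whether the term $\rho L_1F_0/\varepsilon$ of [13] is necessary when $L_1\varepsilon>L_0$;
- whether the logarithms in Section 4.2 can be removed;
- whether Proposition 4.5 holds when every individual loss is $\bar L$-smooth.

## 6 Conclusion

For smooth non-convex problems under strong growth with $\rho\ge2$, at small accuracy and in unrestricted dimension, one pass of normalized SGD uses the optimal number of samples up to a constant. Under bounded variance, SGD and variance reduction are optimal in their respective settings up to logarithms. The reason is that stationarity of a smooth function with initial gap $O(K)$ can certify $2^K$ hidden bits.

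---

# APPENDIX

## A Auxiliary Results

**Notation.** Fix an integer $K\ge6$ and let $d=2^K$. Put $\mathcal H_0=\mathbb R^d$ and $\mathcal H_k=\mathcal H_{k-1}\otimes\mathcal H_{k-1}$. For $k\ge1$, an element of $\mathcal H_k$ can be read as a vector, as a square matrix acting on $\mathcal H_{k-1}$ with the Frobenius norm, or as a tensor of order $2^k$. The variable is
$$x=(x_0,\dots,x_K)\in\mathcal H_0\oplus\dots\oplus\mathcal H_K .$$

For $v\in\{\pm d^{-1/2}\}^d$, let $u_k=v^{\otimes2^k}$. These are unit vectors, and for $k\ge1$ the matrix $u_k=u_{k-1}u_{k-1}^\top$ is a rank-one orthogonal projector. Define
$$V=\{(0,a_1u_1,\dots,a_Ku_K):a\in\mathbb R^K\},\qquad x^\circ=(u_0,\dots,u_K),\qquad\mathcal A=x^\circ+V .$$
Let $P$ be the orthogonal projector onto $V^\perp$. We write points of $\mathcal A$ as $x(a)=(a_0u_0,\dots,a_Ku_K)$, with $a_0=1$.

A vector of $V$ is *nonnegative* if all its coefficients are nonnegative. A sum of nonnegative vectors is at least as long as any partial sum.

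### A.1 Link functions

Fix an odd, nondecreasing $C^\infty$ function $\nu$ with $\nu(t)=t$ on $[0,1/2]$ and $\nu(t)=1$ for $t\ge1$. On any Euclidean space, let $\Psi(w)=\nu(\|w\|)\,w/\|w\|$, with $\Psi(0)=0$. Write $y_j=\Psi(x_j)$. For $0\le j<K$, define
$$G_j(x)=\|y_j\|^2\,\langle y_{j+1},y_j\otimes y_j\rangle+2\tau_j,$$
where $\tau_0=1$ and $\tau_j=\operatorname{tr}(y_j^3)$ for $j\ge1$. These functions do not depend on $v$.

**Lemma A.1.** *We have $|G_j|\le3$, and the gradient and Hessian of $G_j$ are bounded in norm by an absolute constant. For every $v$, we have $G_j(x^\circ)=3$. At every $x(a)$, the gradient $\nabla G_j$ is a nonnegative vector of $V$ whose coefficient at $u_{j+1}$ is $\nu(a_j)^4\nu'(a_{j+1})$.*

*Proof.* Put $r=\|w\|$ and $\omega(r)=\nu(r)/r$. Then
$$D\Psi(w)=\omega(r)I+r\omega'(r)\frac{ww^\top}{r^2},\qquad\|D^2\Psi(w)\|\le C\big(|\omega'(r)|+r|\omega''(r)|\big).$$
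Since $\omega=1$ near zero and $\omega=1/r$ for $r\ge1$, both derivatives are bounded independently of the dimension. Also $\|\Psi\|\le1$.

The expressions $\|y_j\|^2\langle y_{j+1},y_j\otimes y_j\rangle$ and $\operatorname{tr}(y_j^3)$ come from multilinear forms of norm at most one. For the trace, use $|\operatorname{tr}(ABC)|\le\|A\|\|B\|\|C\|$. The chain rule gives the first assertion.

At $x(a)$ we have $y_j=b_ju_j$, where $b_j=\nu(a_j)\in[-1,1]$. Hence $G_j=b_j^4b_{j+1}+2b_j^3$, which equals $3$ at $x^\circ$. The gradient with respect to $y_{j+1}$ is $b_j^4u_{j+1}$. For $j\ge1$, the gradient with respect to $y_j$ is
$$2\langle y_{j+1},y_j\otimes y_j\rangle y_j+\|y_j\|^2(y_{j+1}+y_{j+1}^\top)y_j+6(y_j^2)^\top=(4b_j^3b_{j+1}+6b_j^2)\,u_j .$$
This coefficient is nonnegative. For $j=0$, the last term is absent and the gradient is still a multiple of $u_0$.

Finally, $D\Psi(a_ku_k)$ is self-adjoint and maps $u_k$ to $\nu'(a_k)u_k$. We have $\nu'\ge0$, and the component in block $0$ vanishes because $\nu'(1)=0$. ∎

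### A.2 Random projectors

Let $S\subseteq\{1,\dots,d\}$ contain each index independently with probability $7/8$. Let $v_S$ be $v$ with its coordinates outside $S$ set to zero. Let $\Pi_S$ be the orthogonal projector of $\mathbb R^d$ onto
$$\operatorname{span}(v_S)\oplus\mathbb R^{S^c}.$$
This subspace contains $v$.

Define a block-diagonal orthogonal projector $Q_S$ as follows. On $\mathcal H_0$, it keeps the coordinates in $S$. On $\mathcal H_k$ with $k\ge1$, it equals $I-\Pi_S^{\otimes2^k}$.

**Lemma A.2.** *The map $x\mapsto Q_S(x-x^\circ)$ is determined by $(S,v_S)$. Moreover, $Q_SP=PQ_S=Q_S$, and $\bar Q:=\mathbb EQ_S$ satisfies*
$$\tfrac34P\preceq\bar Q\preceq P .$$

*Proof.* Since $\Pi_Sv=v$, the projector $Q_S$ annihilates $V$. This gives $Q_SP=PQ_S=Q_S$ and $\bar Q\preceq P$. The blocks of $Q_S(x-x^\circ)$ are $(x_0)_S-v_S$ and $(I-\Pi_S^{\otimes2^k})x_k$, which involve only $(S,v_S)$.

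It remains to prove the lower bound. On $\mathcal H_0$ we have $\bar Q=\frac78I$.

For the other blocks, first consider $\mathbb E(I-\Pi_S)$. After flipping coordinate signs, we may assume that $v$ has equal entries. The matrix then commutes with all permutations and annihilates $v$. It therefore equals $\lambda(I-vv^\top)$ for some $\lambda$. Taking traces gives
$$\lambda(d-1)=\mathbb E\max\{|S|-1,0\}\ge\tfrac78d-1\ge\tfrac34(d-1).$$
Thus $\mathbb E\Pi_S\preceq\frac14I$ on $v^\perp$.

Now let $m=2^k$. Decompose $\mathcal H_k$ orthogonally into subspaces $\mathcal H_{k,J}$, indexed by $J\subseteq\{1,\dots,m\}$. In $\mathcal H_{k,J}$, the tensor factors in $J$ lie in $v^\perp$ and the others lie in $\operatorname{span}(v)$. Every $\Pi_S^{\otimes m}$ preserves these subspaces, and $\mathcal H_{k,\emptyset}=\operatorname{span}(u_k)$.

If $i\in J$, then
$$\Pi_S^{\otimes m}\preceq I^{\otimes(i-1)}\otimes\Pi_S\otimes I^{\otimes(m-i)} .$$
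The expectation of the right side is at most $\frac14I$ on $\mathcal H_{k,J}$. Hence $\bar Q\succeq\frac34I$ on $u_k^\perp$. ∎

### A.3 Stationary points identify the hidden vector

Let $\ell\ge1$ be an absolute constant, large enough for Lemmas B.1 and C.1 below.

**Definition A.3.** Let $\gamma\in(0,1]$ and $\kappa\in\{1,\infty\}$. A function $U$, independent of $v$, is *$(\gamma,\kappa)$-admissible* if the following hold for every $v$.

1. $U\ge0$, $U(0)\le3K$, and $U$ vanishes somewhere on $\mathcal A$.
2. $\nabla U$ is $\ell$-Lipschitz, and $\|\nabla U\|\le\ell\kappa$ everywhere.
3. $\nabla U(x(a))\in V$ for all $a$.
4. $\|\nabla U(x(a))\|\ge\gamma$ whenever $|a_K|<1/2$.

Fix such a $U$ and a number $q\in(0,1]$. Let $h_\kappa(t)=\int_0^t\min\{r,\kappa\}\,dr$. A sample is $\xi=(\theta,S)$, where $\theta\sim\mathrm{Bernoulli}(q)$ is independent of $S$. The instance indexed by $v$ is
$$f(x,\xi)=U(x)+\frac{4\ell\theta}{q}\,h_\kappa\big(\|Q_S(x-x^\circ)\|\big).\tag{1}$$

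For a given $x$, write
$$z=x-x^\circ,\qquad s=\|Pz\|,\qquad t=\min\{s,\kappa\},\qquad g_S=\operatorname{clip}_\kappa(Q_Sz),\qquad\bar g=\mathbb Eg_S .$$
Here $\operatorname{clip}_\kappa$ is the projection onto the ball of radius $\kappa$, and $\operatorname{clip}_\infty$ is the identity. Then $g_S\in V^\perp$, $\|g_S\|\le t$, and
$$\nabla f(x,\xi)=\nabla U(x)+\frac{4\ell\theta}{q}g_S,\qquad\nabla f(x)=\nabla U(x)+4\ell\bar g.\tag{2}$$

**Lemma A.4.** *For all $x$, we have $\|\nabla f(x)\|\ge2\ell t$. Moreover, any fixed $x$ satisfies $\|\nabla f(x)\|\le\gamma/2$ for at most two values of $v$.*

*Proof.* The first claim is trivial if $s=0$. Otherwise, $\|Q_Sz\|\le s$ gives
$$\langle g_S,Pz\rangle=\min\{\|Q_Sz\|^2,\ \kappa\|Q_Sz\|\}\ge\frac ts\|Q_Sz\|^2 .$$
Taking expectations and using Lemma A.2, we get $\langle\bar g,Pz\rangle\ge\frac34ts$. Hence $\|\bar g\|\ge\frac34t$.

Let $x(a)=x-Pz$ be the projection of $x$ onto $\mathcal A$. Property 3 gives $P\nabla U(x(a))=0$, so property 2 gives $\|P\nabla U(x)\|\le\ell t$. Therefore
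$$\|\nabla f(x)\|\ge\|P\nabla f(x)\|\ge4\ell\cdot\tfrac34t-\ell t=2\ell t .$$

Now suppose that $\|\nabla f(x)\|\le\gamma/2$. Then $t\le\gamma/(4\ell)\le1/4$, so $s=t$. Since $(I-P)\bar g=0$,
$$\|\nabla U(x(a))\|\le\|(I-P)\nabla f(x)\|+\ell s\le\tfrac34\gamma .$$
Property 4 forces $|a_K|\ge1/2$. Also $x_K-a_Ku_K$ is orthogonal to $u_K$ and has norm at most $1/4$. Thus $x_K$ is nonzero and makes an angle of at most $\arctan(1/2)$ with the line $\mathbb Ru_K$.

If this holds for both $v$ and $v'$, then
$$|\langle v,v'\rangle|^{d}=|\langle u_K,u_K'\rangle|\ge\cos\big(2\arctan\tfrac12\big)=\tfrac35 .$$
For $v'\ne\pm v$, the left side is at most $(1-2/d)^d\le e^{-2}$. Hence $v'=\pm v$. ∎

### A.4 Moments of the noise

**Lemma A.5.** *Let $\zeta=\nabla f(x,\xi)-\nabla f(x)$ and $p\in(1,2]$.*

1. *We always have $\mathbb E\|\zeta\|^p\le16\,q^{1-p}\|\nabla f(x)\|^p$.*
2. *If $q=1$ and $\kappa=\infty$, then $\mathbb E\|\zeta\|^p\le\|\nabla f(x)\|^p$.*
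3. *If $\kappa=1$, then $\mathbb E\|\zeta\|^2\le16\ell^2/q$.*

*Proof.* By (2), $\zeta=4\ell(\theta g_S/q-\bar g)$. Minkowski's inequality and Lemma A.4 give
$$(\mathbb E\|\zeta\|^p)^{1/p}\le4\ell(q^{1/p-1}+1)t\le4q^{1/p-1}\|\nabla f(x)\| .$$
This proves part 1.

In part 2, $g_S=Q_Sz$. Since $Q_S^2=Q_S$ and $0\preceq\bar Q\preceq P$,
$$\mathbb E\|\zeta\|^2=16\ell^2\langle z,(\bar Q-\bar Q^2)z\rangle\le4\ell^2s^2\le\|\nabla f(x)\|^2 .$$
Jensen's inequality covers $p<2$.

Part 3 follows from $\mathbb E\|\theta g_S/q\|^2\le1/q$. ∎

### A.5 The information bound

**Lemma A.6.** *Let $v$ be uniformly random and let $n\le K/(30q)$. For the losses (1), every $n$-sample estimator satisfies*
$$\mathbb P\big(\|\nabla f(\hat x)\|\le\gamma/2\big)\le1/4 .$$

*Proof.* Let $n'=\sum_i\theta_i$. Let $Z$ be the number of coordinates outside $\bigcup_{i:\theta_i=1}S_i$.

Condition on all pairs $(\theta_i,S_i)$, on the entries of $v$ in this union, and on the estimator's internal randomness. By Lemma A.2, these determine all $n$ loss functions, and hence $\hat x$. The vector $v$ remains uniform on $2^Z$ completions. By Lemma A.4, the conditional probability of success is at most $2\cdot2^{-Z}$.

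Given $n'$, the variable $Z$ is binomial with parameters $d$ and $8^{-n'}$. If $n'\le K/6$, then
$$2\,\mathbb E[2^{-Z}\mid n']=2\big(1-\tfrac12\,8^{-n'}\big)^d\le2\exp\big(-2^{K/2-1}\big)\le2e^{-4}<\tfrac1{20}.$$
Markov's inequality gives $\mathbb P(n'>K/6)\le6nq/K\le1/5$. Adding the two bounds proves the lemma. ∎

### A.6 Rescaling

**Lemma A.7.** *Let $L,F_0,\varepsilon>0$ and $q,\gamma\in(0,1]$. Suppose that*
$$K:=\Big\lfloor\frac{\gamma^2LF_0}{100\,\ell^2\varepsilon^2}\Big\rfloor\ge6$$
*and that a $(\gamma,\kappa)$-admissible function exists for this $K$. Then a rescaling of (1) is a finite family of interpolating, $L$-smooth instances with initial gap at most $F_0$ that defeats every*
$$n\le\frac{\gamma^2LF_0}{6000\,\ell^2q\,\varepsilon^2}.\tag{3}$$
*The family satisfies Assumption 2.3 with $\bar L=L/\sqrt q$, and it satisfies parts 1 and 2 of Lemma A.5. If $q=1$, every loss is $L$-smooth. If $\kappa=1$, the variance is at most $64\ell^2\varepsilon^2/(\gamma^2q)$.*

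*Proof.* The losses (1) are nonnegative, and they all vanish at a zero of $U$ in $\mathcal A$. Since $\|Px^\circ\|=1$,
$$f(0)\le3K+2\ell\le5\ell K .$$
By (2), each loss has a gradient with Lipschitz constant $\ell+4\ell\theta/q$. This random constant has mean $5\ell$ and root mean square at most $5\ell/\sqrt q$.

Set $\alpha=2\varepsilon/\gamma$ and $\beta=5\ell\alpha/L$, and replace each loss by $\alpha\beta f(x/\beta,\xi)$. Gradients are multiplied by $\alpha$, so the threshold $\gamma/2$ becomes $\varepsilon$. Relative noise bounds are unchanged, and the variance is multiplied by $\alpha^2$. Smoothness constants are multiplied by $L/(5\ell)$. The initial gap is at most
$$5\ell K\alpha\beta=\frac{100\,\ell^2\varepsilon^2K}{\gamma^2L}\le F_0 .$$

Finally, (3) implies $n\le K/(30q)$. By Lemma A.6, the failure probability averaged over $v$ is at least $3/4$. It is therefore at least $3/4$ for some $v$. ∎

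## B Missing Proofs under Strong Growth

### B.1 Proofs of Theorem 4.1 and Proposition 4.2

**Lemma B.1.** *The $C^\infty$ function $U=\sum_{j=0}^{K-1}(3-G_j)$ is $(1/16,\infty)$-admissible.*

*Proof.* By Lemma A.1, $U\ge0$ and $U(x^\circ)=0$. Since $G_j(0)\ge0$, we have $U(0)\le3K$. Each block occurs in at most two links, so the Hessian of $U$ is bounded by an absolute constant. Property 3 is immediate from Lemma A.1.

Suppose that $|a_K|<1/2$, and let $k\ge1$ be the first index with $|a_k|<1/2$. Then $|\nu(a_{k-1})|\ge1/2$ and $\nu'(a_k)=1$. All link gradients are nonnegative, so
$$\|\nabla U(x(a))\|\ge\|\nabla G_{k-1}(x(a))\|\ge\nu(a_{k-1})^4\ge\tfrac1{16}.\qquad∎$$

Apply Lemma A.7 to this function with $\gamma=1/16$ and
$$q=\min\Big\{1,\Big(\frac{16}{\rho-1}\Big)^{1/(p-1)}\Big\}.$$
The hypothesis $LF_0\ge C\varepsilon^2$ ensures $K\ge6$.

If $q<1$, then $16q^{1-p}=\rho-1$, so part 1 of Lemma A.5 gives Assumption 2.2 with $\sigma=0$. If $q=1$, part 2 gives it, because $\rho\ge2$. The bound (3) now proves Proposition 4.2.

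For $p=2$, we have $1/q\ge\rho/32$, which gives the bound in Theorem 4.1. The penalty in (1) is a convex quadratic because $\kappa=\infty$. For $\rho=2$ we have $q=1$, so every loss is $L$-smooth. ∎

### B.2 Proof of Corollary 4.3

The lower bound is Proposition 4.2 with $L=L_0$.

For the upper bound, consider NSGD,
$$x^{k+1}=x^k-\eta\,\frac{g^k}{\|g^k\|+\lambda},$$
where $g^k$ averages $B$ fresh stochastic gradients. We use the following estimate, established in the proofs of Theorem 4.3 and Proposition 4.4 of [13]. Suppose that Assumptions 2.1 and 2.2 hold with $\sigma=0$, that $\eta=\lambda/(L_0+L_1\lambda)$, and that $B\ge2^{(3p+1)/(p-1)}(\rho-1)^{1/(p-1)}$. Then
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x^k)\|\le\frac{4F_0}{\eta N}+6\lambda .$$

Take $\lambda=\varepsilon/24$ and $N=\lceil16F_0/(\eta\varepsilon)\rceil$, and return a uniformly random iterate. Its expected gradient norm is at most $\varepsilon/2$, so it succeeds with probability at least $1/2$. Since $L_1\varepsilon\le L_0$, we have $1/\eta\le25L_0/\varepsilon$. The number of samples $NB$ therefore has the claimed order. ∎

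### B.3 Proof of Proposition 5.1

A minimizer of $f(x)+\frac\varepsilon8\|x\|$ has norm at most $8F_0/\varepsilon$ and satisfies $\|\nabla f\|\le\varepsilon/8$. Take an $\varepsilon/(8L)$-net $\mathcal N$ of the ball of that radius, with
$$|\mathcal N|\le(1+128LF_0/\varepsilon^2)^D .$$
Some point of $\mathcal N$ has gradient norm at most $\varepsilon/4$.

Draw $\lceil8\log(4|\mathcal N|)\rceil$ independent batches of size $\lceil16\rho\rceil$. By Chebyshev's inequality, at a fixed $x$ each batch gradient has norm in $[\frac12,\frac32]\cdot\|\nabla f(x)\|$ with probability at least $3/4$.

By Hoeffding's inequality and a union bound, with probability at least $3/4$ the median of these norms lies in that interval at every point of $\mathcal N$. On this event, the point with the smallest median has $\|\nabla f\|\le3\varepsilon/4$. ∎

## C Extending the Analysis to Bounded Variance

### C.1 A Lipschitz admissible function

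The gradient of the function in Lemma B.1 can have norm of order $\sqrt K$. We replace its sum by a soft minimum of scores. Up to bounded terms, score $j$ is $j$ plus the norm of the positive part of the blocks after $j$. Raising all scores forces mass into later blocks, while each score remains Lipschitz. This way of spreading mass was suggested by Bourgain's embedding of trees in Hilbert space [3].

For $k\ge1$, let $x_k^+$ be the projection of $x_k$ onto the cone of symmetric positive semidefinite matrices. For $0\le j<K$, define
$$R_j(x)=\Big(1+\sum_{k>j}\|x_k^+\|^2\Big)^{1/2},\qquad E_j(x)=j+R_j(x)+G_j(x).$$
Also define
$$M(x)=\Big(1+\sum_{k\ge1}\|x_k-x_k^+\|^2\Big)^{1/2}-1 .$$
Let $\phi$ satisfy $\phi(0)=0$ and $\ph'(r)=\min\{1,\max\{0,r\}\}$. Set
$$U(x)=\phi\Big(K+5+\log\sum_{j=0}^{K-1}e^{-E_j(x)}\Big)+M(x).\tag{4}$$

**Lemma C.1.** *There is an absolute constant $c_0\in(0,1]$ such that (4) is $(\gamma,1)$-admissible for every $0<\gamma\le c_0/\sqrt{\log K}$.*

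*Proof.* **Property 1.** Clearly $U\ge0$. We have $E_j(0)\ge j+1$ and $M(0)=0$, so $U(0)\le K+5\le3K$.

On $\mathcal A$ we have $(a_ku_k)^+=\max\{a_k,0\}u_k$. If all $a_k\ge0$, then $M=0$ and $E_j\ge a_K-3$ for every $j$. Thus $U=0$ when $a_K$ is also sufficiently large.

**Property 2.** If $\Pi$ is the projection onto a closed convex cone, then $\nabla\|\Pi x\|^2=2\Pi x$. Hence $\sqrt{1+\|\Pi x\|^2}$ has gradient $\Pi x/\sqrt{1+\|\Pi x\|^2}$. This gradient has norm at most one and is $1$-Lipschitz.

This applies to $R_j$. It also applies to $M$, since $x_k-x_k^+$ is the projection onto the polar cone. With Lemma A.1, it follows that the gradients $\nabla E_j$ are bounded and Lipschitz with absolute constants.

The gradient of the logarithm in (4) is $-\sum_jw_j\nabla E_j$, where
$$w_j=\frac{e^{-E_j}}{\sum_ie^{-E_i}},\qquad\|w(x)-w(x')\|_1\le2\max_j|E_j(x)-E_j(x')| .$$
So this gradient is also bounded and Lipschitz with absolute constants. Composing with $\phi$ and adding $M$ preserves both properties.

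**Property 3.** At $x(a)$, the vectors $\nabla R_j$, $\nabla G_j$ and $-\nabla M$ are all nonnegative vectors of $V$. In particular, $\nabla U(x(a))\in V$.

**Property 4.** Let $|a_K|<1/2$, and put
$$r_j=\Big(\sum_{k>j}\max\{a_k,0\}^2\Big)^{1/2}.$$
This sequence is nonincreasing, and $r_{K-1}<1/2$. Since $R_j=\sqrt{1+r_j^2}$ and $|G_j|\le3$,
$$E_j\ge j-2,\qquad E_j\ge r_j-3,\qquad\text{and}\qquad E_j\le j+5\ \text{ if }r_j<\tfrac12.\tag{5}$$
In particular, $E_{K-1}\le K+4$. The argument of $\phi$ is then at least $1$, so
$$-\nabla U=\sum_jw_j(\nabla R_j+\nabla G_j)-\nabla M .$$
This is a sum of nonnegative vectors, so it suffices to bound a partial sum from below.

If some $a_k\le-1/2$, then $\|\nabla M\|\ge1/\sqrt5$ and we are done. Assume therefore that all $a_k>-1/2$. Let $i$ be the first index with $r_i<1/2$.

*Case 1: $\sum_{j\ge i}w_j\ge1/3$.* By (5), $w_j\le e^{7-(j-i)}w_i$ for $j\ge i$. Summing gives $w_i\ge1/(6e^7)$.

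If $r_i\ge1/4$, then $\|\nabla R_i\|\ge1/5$.

If $r_i<1/4$, then $a_i\ge1/4$. For $i=0$ this holds because $a_0=1$. For $i\ge1$ it follows from
$$\tfrac12\le r_{i-1}\le\max\{a_i,0\}+r_i .$$
We also have $|a_{i+1}|<1/2$, so Lemma A.1 gives $\|\nabla G_i\|\ge4^{-4}$.

In both situations, $\|\nabla U\|\ge4^{-4}/(6e^7)$.

*Case 2: $\sum_{j<i}w_j>2/3$.* If $r_j\ge2K+6$, then (5) gives
$$w_j\le e^{E_{K-1}-E_j}\le e^{1-K}.$$
Such indices have total weight at most $Ke^{1-K}<1/3$. Hence the indices with $r_j\in[1/2,\,2K+6)$ have total weight at least $1/3$.

Split these indices into the dyadic classes $\{j:2^{m-1}\le r_j<2^m\}$, $m\ge0$. There are at most $\lceil\log_2(4K+12)\rceil\le4\log K$ classes. Let $W_m$ be the weight of class $m$.

For $j\le j'$ in the same class, the inequality $1+r^2\le5r^2$, valid for $r\ge1/2$, gives
$$\langle\nabla R_j,\nabla R_{j'}\rangle=\frac{r_{j'}^2}{\sqrt{1+r_j^2}\,\sqrt{1+r_{j'}^2}}\ge\frac{r_{j'}}{5r_j}\ge\frac1{10}.$$
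All other inner products are nonnegative. By the Cauchy–Schwarz inequality,
$$\|\nabla U\|^2\ge\Big\|\sum_jw_j\nabla R_j\Big\|^2\ge\frac1{10}\sum_mW_m^2\ge\frac1{360\log K}.\qquad∎$$

### C.2 Proof of Theorem 4.4

Set
$$\gamma=\frac{c_0}{\sqrt\Lambda},\qquad q=\frac{64\,\ell^2\varepsilon^2}{\gamma^2\sigma^2}.\tag{6}$$
For $C$ large enough, the hypotheses give $\gamma\le1$ and $q\le1$. They also ensure that the integer $K$ of Lemma A.7 satisfies $6\le K\le LF_0/\varepsilon^2$. Thus $\log K\le\Lambda$, and Lemma C.1 supplies a $(\gamma,1)$-admissible function.

By Lemma A.7, the variance is at most $\sigma^2$, and the family defeats every
$$n\le\frac{\gamma^4LF_0\sigma^2}{384000\,\ell^4\varepsilon^4}=\frac{c_0^4}{384000\,\ell^4}\cdot\frac{LF_0\sigma^2}{\varepsilon^4\Lambda^2}.\qquad∎$$

### C.3 Proof of Proposition 4.5

Use (6) with $\Lambda=\log(\bar LF_0/\varepsilon^2)$. Again $\gamma\le1$ and $q\le1$. Apply Lemma A.7 with $L=\sqrt q\,\bar L$. Then
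$$K=\Big\lfloor\frac{2\gamma\bar LF_0}{25\,\ell\,\sigma\varepsilon}\Big\rfloor,$$
which is at least $6$ because $\bar LF_0\ge C\sigma\varepsilon\sqrt\Lambda$. Since $L\le\bar L$, we also have $\log K\le\Lambda$, so Lemma C.1 applies.

The resulting family satisfies Assumption 2.3 with constant $\bar L$ and has variance at most $\sigma^2$. By (3), it defeats every
$$n\le\frac{\gamma^2\bar LF_0}{6000\,\ell^2\sqrt q\,\varepsilon^2}=\frac{c_0^3}{48000\,\ell^3}\cdot\frac{\bar LF_0\sigma}{\varepsilon^3\Lambda^{3/2}}.\qquad∎$$
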